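# The Memory Rate of Universal Brains for Embodied Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many internal states does a controller need in order to generate every behaviour that a given body permits? We study this question for the sensorimotor loop with finite state sets, hidden world dynamics and noisy sensors. Behaviours are compared in total variation over $T$ steps, and the error tends to zero after $T\to\infty$. Under a mixing condition and a convex position condition, the answer is $e^{(R+o(1))T}$, and we give a formula for $R$ in terms of information rates of the body. Once redundant actuator states are deleted, the conditions hold for almost all bodies in sufficiently rich worlds. The upper bound needs only a positive actuation capacity. An optimal brain acts at random for part of its life and then reuses, as its source of randomness, the part of its past that the world has not recorded. Under the same conditions, the rate needed merely to maximise every reward is the maximal entropy rate of the sensors under deterministic control.

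**Keywords:** sensorimotor loop, cheap design, embodied universal approximation, memory, channel resolvability

## 1 Introduction

The principle of cheap design says that a suitable body lets an agent get by with a small brain [11]. Ay [1] made this precise through *embodied universal approximation*: a controller model only has to reproduce what can be seen in the world. He showed that $2d_\alpha$ policy parameters per controller state suffice, where $d_\alpha$ is the dimension of the effect of the actuators. His results take the set of controller states as given and leave its dynamics unrestricted, and he notes that treating the policy and these dynamics together might give further savings. Montúfar, Ghazi-Zahedi and Ay [9] ask for the smallest brain that controls all behaviours of a body, and give upper bounds for reactive controllers.

This article addresses the size of the controller state set itself. We ask for the least number $K(T,\varepsilon)$ of states with which the behaviour of every controller, however large, can be reproduced for $T$ steps with error $\varepsilon$. For finite bodies that satisfy the two conditions of Definition 3, we prove that $\frac1T\ln K(T,\varepsilon)$ approaches

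$$
R=\max_{(x,y)}\frac{E\,x+h\,y}{E+y}
$$

as $T\to\infty$ and then $\varepsilon\to0$. Here $h$ is the maximal entropy rate of the sensors under deterministic control, and $E$ is the capacity of the channel from the brain to the world. The maximum is over all ways of acting: $x$ is the entropy rate of the sensorimotor record, and $y$ is the part of it that is hidden from an observer of the world. In general, $R$ differs from the three obvious candidates, namely the maximal entropy of the record, its maximal mutual information with the world, and $h+E$.

The memory needed to generate a given process or input-output process has been studied in [2, 8], and the memory needed for imitation under partial observation in [7]. Here the imitating controller may use different actions as long as the world process is the same, and the bound must cover all behaviours of the body. To our knowledge, this rate has not been determined before.

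The proofs use several known ideas. The upper bound combines soft covering [16, 4] with the recycling of randomness familiar from space-bounded computation [10]. The tail estimates follow the strong converse for channels with feedback [15]. The lower bound uses random coding [12, 13], the index problem [6], the scoring functions of Crémer and McLean [3], and random audits as in the certification of randomness [14].

Section 2 sets up the problem. Section 3 introduces the information rates and the two conditions on the body. Section 4 states the results and evaluates them in an example. The longer proofs are in the Appendix.

## 2 A Formal Model of Brains of Limited Size

### 2.1 The Sensorimotor Loop

We use the model of [1] with finite sets $\mathscr W,\mathscr S,\mathscr A$ of world, sensor and actuator states. A *body* is a pair of Markov kernels $\alpha:\mathscr W\times\mathscr A\to\Delta_{\mathscr W}$ and $\beta:\mathscr W\to\Delta_{\mathscr S}$. The number $d_\alpha$ is the dimension of the span of the functions $a\mapsto\alpha(w,a;w')$.

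A *controller* consists of a finite set $\mathscr C$, an initial distribution on it, and kernels $\pi:\mathscr C\to\Delta_{\mathscr A}$ and $\varphi:\mathscr C\times\mathscr S\to\Delta_{\mathscr C}$. Starting from independent $W_0$ and $C_0$, the loop runs as

$$
A_t\sim\pi(C_{t-1}),\quad W_t\sim\alpha(W_{t-1},A_t),\quad S_t\sim\beta(W_t),\quad C_t\sim\varphi(C_{t-1},S_t).
$$

The *behaviour* is the law of $W^T=(W_0,\dots,W_T)$. We put $Z_t=(A_t,S_t)$ and call $Z^t=(Z_1,\dots,Z_t)$ the *record*.

### 2.2 From Controllers to Strategies

A *plan* is a deterministic rule that gives each $A_t$ as a function of $S_1,\dots,S_{t-1}$. A *strategy* is a random plan $F$, independent of $W_0$ and of the noise of the body. Every controller defines a strategy, by making its random choices in advance. Conversely, a sufficiently large controller realises any strategy of finite length.

If $\gamma(z^m)$ is the probability that $F$ is consistent with $z^m$, then

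$$
P(z^m,w^m)=P(w_0)\,\gamma(z^m)\prod_{t=1}^m\alpha(w_{t-1},a_t;w_t)\,\beta(w_t;s_t). \tag{1}
$$

Given $(Z^t,W^t)$, the process therefore continues from $W_t$ under a *continuation strategy* that depends only on $Z^t$.

### 2.3 Universal and Sufficient Sizes

**Definition 1.** Let $K(T,\varepsilon)$ be the least $K$ such that every controller can be matched by a controller with at most $K$ states, in the sense that the two laws of $W^T$ have total variation distance at most $\varepsilon$ for every initial world state.

Let $K_0(T,\varepsilon)$ be the least $K$ such that, for every law of $W_0$ and every reward $\mathscr W^{T+1}\to[0,1]$, some controller with at most $K$ states comes within $\varepsilon$ of the best expected reward.

The first number corresponds to embodied universal approximation in [1], and the second to sufficiency for reward maximisation. Both are finite and non-decreasing in $T$.

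## 3 Information Rates and Embodiment Constraints

### 3.1 Three Rates of a Body

For $\theta\in[0,1]$, consider the random variables

$$
\iota_1=-\ln P(S^m|F),\qquad
\iota_2=\ln\frac{P(W^m|F)}{P(W^m)},\qquad
\iota_3=-\ln P(Z^m)+\theta\ln P(Z^m|W^m).
$$

Maximising their expectations over initial states and strategies gives

$$
h_m=\max H(S^m|F),\quad E_m=\max I(F;W^m),\quad j_m(\theta)=\max\big[H(Z^m)-\theta H(Z^m|W^m)\big].
$$

**Lemma 2.** *For every body, the limits $h=\lim h_m/m$, $E=\lim E_m/m$ and $j(\theta)=\lim j_m(\theta)/m$ exist. Let $(\iota,\rho)$ be one of $(\iota_1,h)$, $(\iota_2,E)$, $(\iota_3,j(\theta))$.*

*(i) For every $\delta>0$ there is $c>0$ such that, for all large $T$, all $m\le T$, all strategies and all laws of $W_0$,*

$$
P(\iota>m\rho+\delta T)\le e^{-cT}.
$$

*(ii) For maximising initial states and strategies, $\iota/m\to\rho$ in probability.*

The proof is in the Appendix. The rate $E$ is a long-run version of empowerment [5], with the world trajectory as the channel output. It satisfies $E\le\ln d_\alpha$. Indeed, $I(F;W^m)\le\sum_tI(A_t;W_t|W_{t-1})$, and a channel of rank at most $d_\alpha$ attains its capacity on at most $d_\alpha$ inputs.

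Let $\Omega$ be the compact set of limit points of

$$
\tfrac1m\big(H(Z^m),\,H(Z^m|W^m)\big),\qquad m\to\infty,
$$

over all sequences of initial states and strategies. Then $j(\theta)=\max_\Omega(x-\theta y)$, so $j$ is convex, continuous and non-increasing. For $E>0$ we define the *memory rate*

$$
R=\max_{(x,y)\in\Omega}\frac{Ex+hy}{E+y}. \tag{2}
$$

Some point of $\Omega$ has $x\ge h$. Every point has $x-y\le E+h$, because $I(Z^m;W^m)\le I(F;W^m)+H(S^m|F)$. Hence $h\le R\le h+E$. Clearing the denominator in (2) gives the equivalent description

$$
j(\theta_*)=R,\qquad\text{where }\ \theta_*=\frac{R-h}{E}\in[0,1]. \tag{3}
$$

### 3.2 Restless and Legible Bodies

For $w,w''\in\mathscr W$ and a triple $\zeta=(a,s,a')$, define the distribution

$$
p^{w,w''}_\zeta(v)\ \propto\ \alpha(w,a;v)\,\beta(v;s)\,\alpha(v,a';w''),\qquad v\in\mathscr W, \tag{4}
$$

whenever the right-hand side is not identically zero. Put $\zeta_t=(A_t,S_t,A_{t+1})$. By (1), under every strategy and for $1\le t<T$, the law of $W_t$ given $Z^T$ and all other world states is $p_{\zeta_t}^{W_{t-1},W_{t+1}}$.

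**Definition 3.** A body is *restless* if $d_\alpha\ge2$, at least two sensor states can occur, and the graph of transitions $(w,w')$ with $\min_a\alpha(w,a;w')>0$ is strongly connected and aperiodic.

It is *legible* if, for all $w,w''$, each of the distributions (4) is a vertex of their convex hull, and two of them coincide only when their pairs $(a,s)$ coincide.

A restless body has $E>0$. To see this, choose the actions independently and uniformly. Then $I(F;W^m)=\sum_t I(A_t;W_t|W_{t-1})$, and a state in which the action matters is visited with positive frequency.

If a kernel $\alpha(\cdot,a;\cdot)$ is a mixture of the others, then $\pi$ can play that mixture in place of $a$. Deleting such actuator states one at a time changes neither $K$ nor $K_0$. We call the resulting body *reduced*. The next result shows that both conditions are generic in rich worlds, however many actuator states there are.

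**Proposition 4.** *Let $d\ge2$ and $|\mathscr S|\ge2$. Let $G$ be a strongly connected aperiodic graph on $\mathscr W$ in which any two states joined by a path of length two are joined by more than $d^2|\mathscr S|$ such paths. For almost all $\beta$ and almost all Markov kernels $\alpha_1,\dots,\alpha_d$ supported on $G$, the following holds. Every reduced body $(\alpha,\beta)$ with $|\mathscr A|\ge2$ whose kernels $\alpha(\cdot,a;\cdot)$ are affine combinations of the $\alpha_k$, positive on $G$, is restless and legible.*

For the complete graph with loops, the hypothesis is simply $|\mathscr W|>d^2|\mathscr S|$.

*Proof.* Restlessness is immediate. Fix $w,w''$ joined by a path of length two. We claim that the vectors $\alpha_k(w;\cdot)\beta(\cdot;s)\alpha_l(\cdot;w'')$ are almost always linearly independent. Their minors are polynomials, so one example suffices.

Label $d^2|\mathscr S|$ intermediate states $v\ne w$ by the triples $(k,s,l)$. Let $\alpha_k(w;\cdot)$ be uniform on those with first label $k$. Let $\beta$ report the second label. Let $\alpha_l$ move $v$ to $w''$ if its third label is $l$, and to another successor otherwise. Among the labelled states, the vector indexed by $(k,s,l)$ is then non-zero only at $(k,s,l)$. This proves the claim.

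Let $\xi_a\in\mathbb R^d$ be the affine coordinates of action $a$. The vectors in (4) are the images of $\xi_a\otimes\delta_s\otimes\xi_{a'}$ under an injective linear map. Since the body is reduced, some linear functional $\lambda_a$ vanishes at $\xi_a$ and is positive at every other $\xi_{\bar a}$. The functional

$$
\lambda_a\otimes\mathbf 1\otimes\mathbf 1+\mathbf 1\otimes\mathbf 1_{\ne s}\otimes\mathbf 1+\mathbf 1\otimes\mathbf 1\otimes\lambda_{a'}
$$

vanishes at the tensor of $(a,s,a')$ and is positive at all the others. This proves legibility. $\square$

In a legible body, false statements about the record can be detected from the behaviour. A *claim about time $t$* is a function $g$ of the world states other than $W_t$, whose value is a triple $(a,s,a')$ or a blank $*$. It is *false* if it is a triple with $(a,s)\ne Z_t$.

**Lemma 5.** *For a legible body there are functions $\ell_\zeta:\mathscr W^3\to[-c_0,c_0]$, with $\ell_*=0$, such that for every strategy, every $1\le t<T$ and every claim $g$ about time $t$,*

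$$
P(g\text{ is false})\ \le\ \mathbb E\,\ell_g(W_{t-1},W_t,W_{t+1})\ \le\ c_0\,P\big(g\notin\{\zeta_t,*\}\big).
$$

*Proof.* As in [3], separate each vertex from the others. Choose $\ell_\zeta(w,\cdot,w'')$ with mean $0$ under $p^{w,w''}_\zeta$ and mean at least $1$ under every different distribution in (4). If $p^{w,w''}_\zeta$ is undefined, take the constant $1$. Now condition on $Z^T$ and on the world states other than $W_t$. This fixes $g$, and both inequalities hold conditionally. $\square$

## 4 The Cheapest Universal Brain

### 4.1 The Exact Rates

**Theorem 6.** *Consider a finite body with $E>0$.*

*(a) For every $\varepsilon>0$,*

$$
\limsup_{T\to\infty}\tfrac1T\ln K(T,\varepsilon)\le R .
$$

*(b) If the body is restless and legible, then*

$$
\lim_{\varepsilon\to0}\ \liminf_{T\to\infty}\tfrac1T\ln K(T,\varepsilon)=R .
$$

The proof is in the Appendix, and formula (2) can be read off from it as follows. A small brain first follows the given strategy and stores its record, at rate $x$. After $t$ steps, an amount $ty$ of this entropy is hidden from the world. The rest of the behaviour can display at most $(T-t)E$ of the brain's randomness. Once $ty=(T-t)E$, the brain can therefore stop drawing random numbers and let its record select a deterministic plan. From then on it stores only sensor values, at rate at most $h$. The total is

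$$
tx+(T-t)h=T\,\frac{Ex+hy}{E+y}.
$$

For the converse, we construct a behaviour in which an unpredictable sensor value at time $t$ selects one of two continuations. In the first, the agent displays its hidden record, which forces an imitator to have used real randomness. In the second, it gathers sensor values at the maximal rate. At the end it must report an unpredictable part of its record. Lemma 5 forces the report to be true, so the imitator must have kept the whole record.

Rewards can be maximised by deterministic plans, so for them only the gathering matters.

**Theorem 7.** *For every finite body and every $\varepsilon>0$, $\limsup_T\frac1T\ln K_0(T,\varepsilon)\le h$. If the body is restless and legible, then*

$$
\lim_{\varepsilon\to0}\ \liminf_{T\to\infty}\tfrac1T\ln K_0(T,\varepsilon)=h .
$$

### 4.2 Worlds Without Memory

Suppose that $\alpha(w,a;w')$ does not depend on $w$. Then $h=\max_aH(S|A=a)$, and $E$ is the Shannon capacity of $\alpha$. By (1), the world states are conditionally independent given the record, and the law of $W_t$ depends only on $Z_t$. Hence $I(Z^m;W^m)\le\sum_tI(Z_t;W_t)$. Also $H(Z^m)\le\sum_t H(Z_t)$, and independent actions give equality in both. Since $H(Z^m)-\theta H(Z^m|W^m)=(1-\theta)H(Z^m)+\theta I(Z^m;W^m)$, we obtain $j=j_1$. Equation (3) now gives a one-step formula.

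**Corollary 8.** *If $\alpha(w,a;w')$ does not depend on $w$ and $E>0$, then*

$$
R=\max_{P_A}\ \frac{E\,H(A,S)+h\,H(A,S|W)}{E+H(A,S|W)} .
$$

For example, let the world consist of two bits. The first copies a binary actuator with error probability $q_A$. The second is a fair coin, which the sensor reads with error probability $q_S$. For $0<q_A,q_S<\frac12$, the four distributions (4) are linearly independent, and the body is restless and legible. The uniform $P_A$ is optimal in (3), by symmetry and concavity. In bits, with $H_2$ the binary entropy,

$$
R=1+\frac{1-H_2(q_A)}{1+H_2(q_S)} .
$$

This is strictly above the maximal mutual information $2-H_2(q_A)-H_2(q_S)$. It is strictly below $h+E=2-H_2(q_A)$, and hence below the maximal record entropy $2$. The dimension $d_\alpha$ equals $2$ throughout, so it does not detect this variation.

As $q_S\to\frac12$, the rate stays above one bit. At $q_S=\frac12$ the sensor can be removed, and Theorem 6(a) bounds the rate by $E<1$. An almost useless sensor is thus much more expensive than a useless one.

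## 5 Conclusions

For restless legible bodies, we have determined the rate at which the memory of a behaviourally universal brain must grow with its lifetime. Sensors and actuators enter differently. Sensors cost their entropy $h$, even when they carry little information about the world. Actuators add at most their capacity $E\le\ln d_\alpha$, and they add less when the hidden part of the record can be reused. This saving comes from designing the policy and the controller dynamics together.

The results count controller states, and they do not bound the number of synapses or the cost of computing $\varphi$. For worlds with memory, the rates are limits, and we give no algorithm for them. The lower bounds concern the limit $\varepsilon\to0$. For bodies that are not restless or not legible, including blind ones, only the upper bounds are proved here.

## 6 Appendix

*Proof.* **(Lemma 2)** Let $\rho_m$ stand for $h_m$, $E_m$ or $j_m(\theta)$. Fix $b$ and cut the $m$ steps into blocks of length $b$, the last possibly shorter. Block $i$ has record $\mathbf z_i$, world path $\mathbf w_i$ and final state $v_i$, with $v_0=W_0$. Let $f_i$ be the plan that $F$ prescribes for this block after the earlier sensor values. The *past* of a block consists of the earlier record and world states, together with $F$ in the cases $\iota_1$ and $\iota_2$.

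We construct variables $X_i$ such that, outside an event of probability at most $2e^{-\delta T}$,

$$
\iota\le\sum_iX_i-\ln P(v_0)+2\delta T, \tag{5}
$$

and such that $\mathbb E[X_i\mid\text{past}]\le\rho_b+\ln(2|\mathscr W|)$ for every full block.

*The case $\iota_1$.* Apply the actions of a record $\mathbf z$ from state $v$. Let $e^{-\chi(v,\mathbf z,v')}$ be the probability of observing the sensor values of $\mathbf z$ and ending in $v'$, with the convention $\chi=0$ if this probability vanishes. Put $X_i=\chi(v_{i-1},\mathbf z_i,v_i)$. Then

$$
P(S^m|F)\ge P(v_0)\prod_ie^{-X_i},\qquad \mathbb E[X_i\mid\text{past}]\le h_b+\ln|\mathscr W|. \tag{6}
$$

*The case $\iota_2$.* For a block starting in $v$, consider $\mathbb E\ln[P(\mathbf w|v,F)/q(\mathbf w)]$, where $q$ ranges over the distributions with $q\ge\frac12|\mathscr W|^{-b}$. This is linear in the law of $F$ and convex in $q$. By the minimax theorem, some $q_v$ makes it at most $E_b+\ln2$ for every plan. For a short block, take $q_v$ uniform. Put

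$$
X_i=\ln\frac{P(\mathbf w_i|v_{i-1},f_i)}{q_{v_{i-1}}(\mathbf w_i)}.
$$

Then $\iota_2-\sum_iX_i$ is the logarithm of the product of

$$
\frac{P(W^m|F)}{P(v_0)\prod_iP(\mathbf w_i|v_{i-1},f_i)}
\qquad\text{and}\qquad
\frac{P(v_0)\prod_iq_{v_{i-1}}(\mathbf w_i)}{P(W^m)} . \tag{7}
$$

Both ratios have expectation at most $1$. For the first, expand the numerator by the chain rule and condition successively on the past. Markov's inequality gives (5).

*The case $\iota_3$.* Let $Z^+$ be the record together with all the $v_i$. Since $P(Z^+)\le P(Z^m)$ and $P(W^m|Z^m)\le P(W^m|Z^+)$,

$$
\iota_3\le-(1-\theta)\ln P(Z^+)+\theta\ln\frac{P(W^m|Z^+)}{P(W^m)}.
$$

By (1),

$$
P(Z^+)=P(v_0)\prod_iP(\mathbf z_i,v_i|\text{past}),\qquad P(W^m|Z^+)=\prod_iP(\mathbf w_i|v_{i-1},\mathbf z_i,v_i),
$$

and the factors of the second product do not depend on the strategy. Put

$$
X_i=-(1-\theta)\ln P(\mathbf z_i,v_i|\text{past})+\theta\ln\frac{P(\mathbf w_i|v_{i-1},\mathbf z_i,v_i)}{q_{v_{i-1}}(\mathbf w_i)}.
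$$

Its conditional mean is concave in the continuation strategy and convex in $q$. For each strategy, the minimum over $q$ is at most $H(Z^b,W_b)-\theta H(Z^b|W^b)+\ln2$. The minimax theorem therefore provides $q_v$ with the required bound, and the second ratio in (7) gives (5).

*Conclusion.* In all three cases, $\mathbb E[e^{|X_i|/2}\mid\text{past}]$ and $\mathbb E\,P(v_0)^{-1/2}$ are bounded in terms of $b$ and the body. The Chernoff bound gives $c>0$ such that, uniformly for large $T$,

$$
P\Big(\iota>m\,\frac{\rho_b+\ln(2|\mathscr W|)}{b}+3\delta T\Big)\le e^{-cT}.
$$

Moreover $\mathbb E\iota^2=O(m^2)$, since $\iota$ combines two log-probabilities on sets of size $e^{O(m)}$. Taking $T=m$ shows that $\limsup\rho_m/m\le(\rho_b+\ln(2|\mathscr W|))/b$ for every $b$. So the limit $\rho$ exists, and a large $b$ gives (i).

For maximisers, $\iota/m-\rho$ has mean tending to $0$. So does its positive part, by (i) and the second moment bound. This proves (ii). $\square$

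*Proof.* **(Theorem 6(a))** Fix $\delta>0$ and a strategy. Let $W_0$ be uniform. It suffices to make the resulting error tend to zero uniformly in the strategy, because the error for a fixed initial state is at most $|\mathscr W|$ times as large.

*Step 1: the stopping time.* Let $\tau$ be the first $t\le T$, if there is one, with

$$
-\ln P(Z^t)>u_t:=TR-(T-t)h+3\delta T .
$$

By Lemma 2(i) and (3), outside an event of exponentially small probability,

$$
-\ln P(Z^t)+\theta_*\ln P(Z^t|W^t)\le tR+\delta T\qquad\text{for all }t\le T.
$$

At $t=\tau$, this gives $-\theta_*\ln P(Z^t|W^t)>\theta_*(T-t)E+2\delta T$. That is impossible if $\theta_*=0$. Otherwise, since $\theta_*\le1$, it implies

$$
P(Z^\tau|W^\tau)\le e^{-(T-\tau)E-2\delta T}. \tag{8}
$$

*Step 2: freezing the continuation.* For each record $z$ at which we stop, draw independently one plan $F_z$ from the continuation strategy at $z$. The modified strategy follows the original one until $\tau$ and then follows $F_{Z^\tau}$.

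Fix $t$, and write $w=(w_0,\dots,w_t)$ and $w'=(w_{t+1},\dots,w_T)$. Under the modified strategy, the probability of $\{\tau=t,\ W^T=(w,w')\}$ is

$$
P(w)\sum_zP(z|w)\,P(w'|w_t,F_z), \tag{9}
$$

where $z$ ranges over the records that stop at $t$. The expectation of (9) over the plans is the corresponding original probability.

Discard the terms that violate (8), and those with

$$
P(w'|w_t,F_z)>e^{(T-t)E+\delta T}P(w'|w).
$$

Summed over $t,w,w'$, their expected mass is exponentially small. For the second kind, apply Lemma 2(i) to the law of the continuation plan given $W^t=w$.

The remaining terms are independent. The variance of their sum, without the factor $P(w)$, is at most

$$
e^{-\delta T}P(w'|w)\sum_zP(z|w)\,\mathbb E\,P(w'|w_t,F_z)\ \le\ e^{-\delta T}P(w'|w)^2 .
$$

Summing standard deviations bounds their contribution to the expected $\ell^1$ error by $Te^{-\delta T/2}$. When no stop occurs, the two strategies agree. We can therefore fix plans $F_z$ for which the total error is exponentially small.

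*Step 3: counting states.* At most $e^{u_t}$ records of length $t$ have not stopped, and at most $|\mathscr A||\mathscr S|e^{u_t}$ stop at $t$.

After a stop at a record $z$ of length $t$, retain only those sensor words of length $T-t$ that have probability at least $e^{-(T-t)h-\delta T}$ under $F_z$ from some world state. There are at most $|\mathscr W|e^{(T-t)h+\delta T}$ of them. By Lemma 2(i), the actual word is retained except with exponentially small probability.

Before the stop, let the controller store its record and its next action. The kernel $\varphi$ draws that action from its conditional law given the record, and $\pi$ reads it out. After the stop, the controller stores $z$ and a prefix of a retained word. One further state absorbs all other cases. This uses $O(T^2)\,e^{T(R+4\delta)}$ states, and $\delta$ was arbitrary. $\square$

*Proof.* **(Theorem 6(b))** Fix $\delta\in(0,1)$. We choose constants $\theta,L,b,\eta,\varepsilon$ in this order and then let an integer $N$ tend to infinity. The constants in $O(\delta)$ depend only on the body.

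*Step 1: an exploring strategy.* Choose $\theta\in(0,1)$ near $\theta_*$ such that the convex function $j$ is differentiable at $\theta$. Put $y=-j'(\theta)$ and $x=j(\theta)+\theta y$. For the maximisers of $j_n(\theta)$,

$$
-\tfrac1n\ln P(Z^n)\to x,\qquad-\tfrac1n\ln P(Z^n|W^n)\to y\qquad\text{in probability}. \tag{10}
$$

Indeed, Lemma 2(ii) at $\theta$ and Lemma 2(i) at points on either side of $\theta$ trap the second variable between the negatives of two difference quotients of $j$. The first limit then follows from (ii).

As $\theta\to\theta_*$, the value $y$ stays bounded and $x-\theta_*y\to R$. So we may assume that $(Ex+hy)/(E+y)\ge R-\delta$.

Put $\lambda=E/(E+y+\delta)$ and $n=\lfloor\lambda N\rfloor$. Let $m$ be the least multiple of $b$ with $m\ge(1-\lambda)N$, and let $m'=\lceil\delta N\rceil$. For large $N$,

$$
mE\ge n(y+\delta),\qquad nx+mh\ge(R-O(\delta))N. \tag{11}
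$$

*Step 2: challenges.* Choose $L\ge2$ with $\frac2L\ln(|\mathscr A|^2|\mathscr S|)\le\delta E/3$. Choose $k$ such that any two states are joined by a path of length $k$ in the graph of Definition 3. Fix a sensor state $s_1$ that can occur.

A *challenge* is a period of $r=(L+1)k$ steps. Its *challenge times* are its steps $k,2k,\dots,Lk$. Its *value* is the first $i\le L$ such that the sensor shows $s_1$ at step $ik$, or $L$ if there is none.

There is $p>0$ such that, for every controller and every past, each pair of a value and a final world state has conditional probability at least $p$. It suffices to follow a suitable path in the graph and to emit $s_1$, or another possible sensor state, at the challenge times.

Choose $b$ such that

$$
h_b+\ln|\mathscr W|\le b\Big(h+\frac{\delta}{4L}\Big),\qquad \ln|\mathscr W|\le \frac{b\delta}{2}.
$$

Put $n_0=n+r$, $n_1=n_0+m$, $n_2=n_1+r$ and $T=n_2+m'$. Divide $(n_0,n_1]$ into blocks of length $b$. Partition $\{1,\dots,n_1\}$ into intervals $I_1,\dots,I_L$ of length at most $2N/L$ that cut no block.

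*Step 3: the target behaviour.* Let $w_{\rm a},w_{\rm g},w_{\rm r}$ be maximising initial states for $E_m$, $h_m$ and $E_{m'}$. Start in a maximising initial state for $j_n(\theta)$. The target strategy has five phases.

1. For $n$ steps, follow the exploring strategy of Step 1.
2. Play a fixed action during a challenge, whose value is $J_1$.
3. For $m$ steps, follow a plan $f(Z^n)$ if $J_1=1$, and a maximising plan for $h_m$ otherwise.
4. Play a fixed action during a challenge, whose value is $J_2$.
5. For $m'$ steps, follow a plan that encodes a *report*. The report lists $\zeta_t$ at the $2L$ challenge times and at all $t\in I_{J_2}$.

Define the events

$$
\mathsf{Audit}=\{J_1=1,\ W_{n_0}=w_{\rm a}\},\quad
\mathsf{Gather}=\{J_1=2,\ W_{n_0}=w_{\rm g}\},\quad
B=\{W_{n_2}=w_{\rm r}\}.
$$

Draw the plans $f(z)$ independently from a maximising strategy for $E_m$. Let $Q$ be the law of the world path under that strategy from $w_{\rm a}$, and let $W'$ be the world path in phase 3. Define $\tilde Z$ as the unique $z$ satisfying

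$$
P(z|W^n)\ge e^{-n(y+\delta/3)},\qquad \frac{P(W'|w_{\rm a},f(z))}{Q(W')}\ge e^{n(y+2\delta/3)},
$$

and arbitrarily if there is no unique such $z$. Thus $\tilde Z$ is a function of $W^{n_1}$.

By (10), (11) and Lemma 2(ii), the probability that $\mathsf{Audit}$ occurs and the true record fails one of these conditions is $o(1)$. At most $e^{n(y+\delta/3)}$ records satisfy the first condition. By Markov's inequality, each wrong one satisfies the second with probability at most $e^{-n(y+2\delta/3)}$. We can therefore fix the plans so that

$$
P(\mathsf{Audit},\ \tilde Z\ne Z^n)=o(1). \tag{12}
$$

For large $N$ there are at most $e^{m'E/2}$ possible reports. The same random coding argument gives plans for phase 5 and a decoder whose probability of error on $B$ is $o(1)$. On $B$, the decoder always outputs a report, with its challenge values $\hat J_1,\hat J_2$ computed from the reported triples. Outside $B$, it outputs blanks. It uses only $W_{n_2},\dots,W_T$, so each reported triple is a claim in the sense of Lemma 5. Unreported times count as blanks.

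*Step 4: tests.* Let $P'$ be the law of the process under a controller with $K$ states whose behaviour is within $\varepsilon$ of the target.

Choose $\eta>0$ so small that $\eta\max\chi\le\delta$, and that Hamming balls of radius $\eta N$ in $(\mathscr A\times\mathscr S)^{n_1}$ have at most $e^{\delta N}$ points for large $N$. Put

$$
\Lambda=\{z:\ P'(Z^n=z)>e^{-nx+2\delta N}\},
$$

and let $\Lambda^+$ be its Hamming neighbourhood of radius $\eta N$. Then $|\Lambda^+|\le e^{nx-\delta N}$. So (10) gives $P(Z^n\in\Lambda^+)=o(1)$, uniformly in the imitating controller.

*Test $i$* is the following condition on $W^{n_1}$, a value of $J_1$, and a record $z$ on $I_i$.

- In case of $\mathsf{Audit}$: $\tilde Z\notin\Lambda^+$, and $z_t=\tilde Z_t$ for all $t\in I_i$ with $t\le n$.
- In case of $\mathsf{Gather}$: the sum of $\chi$ over the blocks in $I_i$ is at least $h\,|I_i\cap(n_0,n_1]|-\delta N/L$.

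Under the target, the true data pass all tests with probability $1-o(1)$. For the first case this follows from (12). In the second case, (6) and Lemma 2(ii) show that the sum over all blocks is at least $mh-o(N)$ with probability $1-o(1)$. By (6) and Azuma's inequality, the blocks outside $I_i$ contribute at most $h+\delta/(4L)$ per step, up to $o(N)$. Subtracting and using $m\le2N$ proves the assertion.

Define a *penalty* $\Pi(W^T)$ as the sum of three terms:

- the sum of the scores $\ell$ of the claims about the challenge times;
- $1/N$ times the sum of the scores of the claims about $I_{\hat J_2}$;
- the indicator that $B$ occurs and test $\hat J_2$ fails for $\hat J_1$ and the reported record.

Then $|\Pi|\le M$ for a constant $M$ independent of $N$. Under the target, $\mathbb E\Pi=o(1)$ by the upper bound in Lemma 5. Therefore

$$
\mathbb E'\Pi\le\varepsilon':=2M\varepsilon+o(1). \tag{13}
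$$

By the lower bound in Lemma 5, this has two consequences under $P'$. The probability of a false challenge claim or a failed test is at most $\varepsilon'$. The expected number of false claims about $I_{\hat J_2}$ is at most $\varepsilon'N$.

*Step 5: reading the record from the brain.* Put $U=(C_{n_1},W_{n_1})$. Given $U$, the future after time $n_1$ is independent of the past, and $B_i=B\cap\{J_2=i\}$ has probability at least $p$.

For each $i$, generate a new future from $U$, conditioned on $B_i$. Let $Z'$ on $I_i$ consist of the pairs $(a,s)$ reported in this future, with arbitrary values if its $\hat J_2$ differs from $i$. Then $Z'$ is a function of $U$ and independent randomness.

The joint law of the true past and the $i$-th new future is at most $1/p$ times $P'$. Let $\mathcal G$ be the event that $(W^{n_1},J_1,Z')$ passes all $L$ tests and that $Z'$ differs from $Z^{n_1}$ in at most $\eta N$ places. Step 4 and Markov's inequality give

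$$
P'(\mathcal G^c)\le\frac{L\varepsilon'}{p}\Big(1+\frac1\eta\Big)\le\frac{p^2}{4},
$$

provided that $\varepsilon$ is small and $N$ is large.

*Step 6: counting.* On $\mathcal G\cap\mathsf{Audit}$, the first $n$ entries of $Z'$ equal $\tilde Z\notin\Lambda^+$, so $Z^n\notin\Lambda$. Since $P'(\mathsf{Audit}\mid Z^n)\ge p$, it follows that $P'(Z^n\in\Lambda)\le p/4$. Hence

$$
P'\big(\mathcal G\cap\mathsf{Gather}\cap\{Z^n\notin\Lambda\}\big)\ge p/2 .
$$

Fix the independent randomness of Step 5 so that this inequality persists. On this event the following hold.

- The record $Z^{n_1}$ lies in one of $K|\mathscr W|$ Hamming balls, each with at most $e^{\delta N}$ points.
- The final states of the blocks take at most $|\mathscr W|^{m/b}\le e^{\delta N}$ values.
- The sum of $\chi$ along the true record is at least $mh-2\delta N$, by the tests and the choice of $\eta$.

By (1), a given record $z^{n_1}$, together with $W_{n_0}=w_{\rm g}$ and given final states of the blocks, has probability at most $P'(z^n)\,e^{-\sum\chi}$. Consequently

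$$
\frac p2\le K|\mathscr W|\;e^{2\delta N}\;e^{-nx+2\delta N}\;e^{-mh+2\delta N}.
$$

With (11), this gives $\ln K\ge(R-O(\delta))N$ for all large $N$. Since $T=(1+\delta)N+O(1)$ and $K(T,\varepsilon)$ is monotone in $T$, we obtain $\liminf_T\frac1T\ln K(T,\varepsilon)\ge R-O(\delta)$ for all sufficiently small $\varepsilon$. Together with part (a), this proves the theorem. $\square$

*Proof.* **(Theorem 7)** The expected reward is linear in the law of $F$, so some plan is optimal. Store the prefixes of those sensor words that have probability at least $e^{-T(h+\delta)}$ under this plan, and add one absorbing state. By Lemma 2(i), the loss in reward is exponentially small. This proves the upper bound.

For the lower bound, repeat the preceding proof with $\lambda=0$, so that $n=0$. Use the maximising plan for $h_m$ in phase 3 for every value of $J_1$, and omit $\Lambda$ and the audit tests. The penalty $\Pi$ then does not depend on the competing controller. Take $(M-\Pi)/(2M)$ as the reward. The target earns $\frac12-o(1)$, so every $\varepsilon$-optimal controller satisfies (13). Steps 5 and 6 use the closeness of the behaviours only through (13). They give $\ln K\ge(h-O(\delta))N$, as required. $\square$
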